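\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\av}{\operatorname{av}}
\begin{document}

\title{Switching Event-Triggered Control of Nonlinear Parabolic PDE Systems: A Necessary and Sufficient Galerkin/Neural-Network Condition for Robust Regional $H_\infty$ Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies event-triggered output feedback $H_\infty$ control of one-dimensional parabolic partial differential equation (PDE) systems with an unknown locally Lipschitz nonlinearity. A ball of initial states, an ultimate bound inside that ball, a disturbance bound and an attenuation level are prescribed. First, a finite-horizon semialgebraic condition is formulated for a Galerkin/neural-network model of explicit accuracy. Then, any solution of this condition is converted into a finite-dimensional dynamic controller. Fed by switching event-triggered samples of the actual output, it meets the specification for the full PDE and gives exponential decay when there is no disturbance. No spectral gap is required. Conversely, suppose that the nonlinearity has one-sided derivatives at zero. If any causal output feedback meets the specification with some robustness margin, then the condition is feasible with the same ball, bounds and attenuation level. The horizon is very large, so the result characterizes what can be achieved and is not an efficient algorithm. Finally, a catalytic rod with one actuator and one sensor is shown to satisfy the condition on every ball for sufficiently small disturbances, although every static gain fails on large balls.
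\end{abstract}

\begin{IEEEkeywords}
Event-triggered control, parabolic PDE systems, neural network, unknown nonlinearities, nonlinear $H_\infty$ control.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{arabolic} partial differential equation (PDE) systems describe heat transfer, chemical reactors and other processes in which diffusion competes with reaction. Their state is infinite-dimensional, few actuators and sensors are available, and the reaction law is often known only through data.

The Galerkin method addresses the first difficulty by keeping finitely many slow modes \cite{CD}. An unknown nonlinearity in the slow system can then be replaced by a neural network (NN) \cite{WL}. For linear plants, finite-dimensional designs approach the optimal $H_\infty$ level under standard assumptions \cite{Morris}. For semilinear plants, the known output feedback results give sufficient conditions \cite{KF,LP,SF25,LZHP}. Those of \cite{KF,LP,SF25} are matrix inequalities or Riccati equations whose feasibility is guaranteed for a small global Lipschitz or sector bound. Superlinear terms are treated in \cite{Rod} by state feedback, with a number of actuators that depends on the size of the initial state.

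Event-triggered control reduces communication by transmitting a measurement only after it has changed enough. The switching mechanism of Selivanov and Fridman \cite{SF16a} is
\begin{equation}\label{trig}
t_{j+1}=\min\{t\ge t_j+h:\ (y(t)-y(t_j))^T\Lambda(y(t)-y(t_j))\ge\epsilon\,y^T(t)\Lambda y(t)\},\qquad t_0=0,
\end{equation}
where $\Lambda>0$, $\epsilon\ge0$, and the waiting time $h>0$ excludes Zeno behavior. It was applied to diffusion equations in \cite{SF16b}. Recent event-triggered designs for linear infinite-dimensional plants include \cite{WF,BBELL}.

The closest work is that of Sun, Zhang, Wu and Zhang \cite{Sun}, who combine these three tools. Their main result \cite[Theorem 5]{Sun} states that a static gain gives semi-global uniform ultimate boundedness and $H_\infty$ performance, provided that certain bilinear matrix inequalities hold and an eigenvalue ratio $\varepsilon$ is below a design-dependent threshold $\varepsilon^*$. Three issues remain. The plant must have a spectral gap, which cannot be obtained by keeping more modes because the ratio of consecutive eigenvalues tends to one. The control law is written in terms of the slow part of the output, which is not measured. Finally, if the inequalities fail, one cannot tell whether the specification is impossible or the method is conservative.

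The last issue is difficult even for ordinary differential equations. Nonlinear output feedback $H_\infty$ control is solved by an information state \cite{JB}, which is known to be finite-dimensional only in special cases \cite{Kj}. Finite approximations such as \cite{Tarraf,KPZK} provide sufficient conditions. In this paper all three issues are resolved for robust specifications on a prescribed ball, with an ultimate bound inside that ball. The contributions are as follows.
\begin{itemize}
\item The spectral gap and the threshold $\varepsilon^*$ are replaced by explicit accuracy requirements on the model. The controller uses the actual output, the nonlinearity may have any growth, and admissible $h$ and $\epsilon$ are given explicitly (Theorems \ref{T2} and \ref{T3}).
\item The design condition is also necessary when the nonlinearity has one-sided derivatives at zero. Every specification met with a positive margin by a causal controller, even an infinite-dimensional one that knows the nonlinearity and measures continuously, is met by our finite-dimensional event-triggered controller (Theorem \ref{T4}). We know of no earlier result of this kind for nonlinear parabolic systems.
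\item For a catalytic rod, the condition holds in cases where all static gains and all tests based only on a sector bound fail (Proposition \ref{P1}).
\end{itemize}

The main new step is a method for discarding old measurements without increasing the attenuation level or adding a constant to the $H_\infty$ inequality (Theorem \ref{T1}). It borrows the use of consistent-state sets from games with imperfect information \cite{Reif,DDGRT} and a zoom variable from quantized control \cite{BL}. The aim of matching arbitrary regulators by finitely described ones goes back to Sontag \cite{Sontag}. In contrast to \cite{Sun}, our controller is dynamic and can be of very high order.

Section II collects two standard lemmas, and Section III formulates the problem. Section IV contains the design and the main theorem. Section V treats the example, and Section VI concludes.

\textit{Notations:} $|\cdot|$ is the Euclidean norm. For a finite sequence $H$ of vectors, $\|H\|^2$ is the sum of the squared norms of its entries. The zero sequence of length $n$ is $0^n$. Given $\tau>0$, $\av_k$ is the mean over $I_k=[k\tau,(k+1)\tau)$. The letter $c$ denotes positive constants that may change from line to line.

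\section{Preliminaries}
\begin{lemma}[see \cite{LM,Henry}]\label{L1}
Let $A\ge I$ be self-adjoint with compact resolvent on a Hilbert space $\mathscr H$. Put $\mathscr V=D(A^{1/2})$ and $\|\xi\|_1=\|A^{1/2}\xi\|$. For $\xi(0)\in\mathscr V$ and $g\in L^2(0,T;\mathscr H)$, the equation $\dot\xi+A\xi=g$ has a unique strong solution. It is continuous in $\mathscr V$, and
\begin{equation}\label{energy}
\tfrac{d}{dt}\|\xi\|_1^2+\|\dot\xi\|^2+\|A\xi\|^2=\|g\|^2\quad\text{a.e.}
\end{equation}
If a term $f(\xi)$ is added to $g$, with $f:\mathscr V\to\mathscr H$ Lipschitz on bounded sets, there is a unique solution, which continues as long as $\|\xi\|_1$ is bounded.
\end{lemma}

\begin{lemma}[see \cite{vdD}]\label{L2}
A formula built from polynomial inequalities, Boolean operations and finitely many real quantifiers can be effectively converted into an equivalent one without quantifiers. A semialgebraic family of nonempty sets has a semialgebraic selection.
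\end{lemma}

\section{Problem Formulation}
\subsection{Description of PDE System}
We consider the plant of \cite{Sun} on $\Omega=[\alpha_1,\alpha_2]$:
\begin{equation}\label{pde}
\begin{aligned}
&\xi_t=z_1(p)\xi_p+(z_2(p)\xi_p)_p+f(\xi)+b_2(p)u(t)+b_1(p)d(t),\qquad y(t)=\int_\Omega\bar c(p)\xi(p,t)\,dp,\\
&h_{1,a}\xi(\alpha_a,t)+h_{2,a}\xi_p(\alpha_a,t)=0\quad(a=1,2),\qquad \xi(\cdot,0)=\xi_0.
\end{aligned}
\end{equation}
Here $z_1$ and $z_2>0$ are continuous, $b_1,b_2,\bar c$ are square integrable, and $(h_{1,a},h_{2,a})\ne0$. The signals $u,d,y$ are finite-dimensional.

\begin{assumption}\label{A1}
$f$ is locally Lipschitz, $f(0)=0$, and $|d(t)|\le D_1$ with $D_1>0$.
\end{assumption}
\begin{assumption}\label{A2}
$f$ has a left and a right derivative at $0$.
\end{assumption}
Assumption \ref{A1} holds throughout. Assumption \ref{A2} is used only to show that accurate networks exist.

Let $\mathscr H$ be $L^2(\Omega)$ with weight $\exp\int z_1/z_2$. In this space the spatial operator $\mathscr A$ of \eqref{pde} is a self-adjoint Sturm--Liouville operator. Choose $\lambda_0$ with $A=\lambda_0-\mathscr A\ge I$, and rename $f(s)+\lambda_0s$ as $f(s)$. Then $\mathscr V$ consists of the $H^1$ functions that vanish at the Dirichlet ends, and $\|\cdot\|_1$ is equivalent to the $H^1$ norm. In particular $\mathscr V\subset C(\Omega)$, and $\|f(\xi)\|_1\le c\|\xi\|_1$ on bounded subsets of $\mathscr V$. With a model error $w(t)\in\mathscr H$ and a measurement error $v(t)$, the plant reads
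\begin{equation}\label{plant}
\dot\xi=-A\xi+f(\xi)+B_2u+B_1d+w,\qquad y=C\xi,\qquad \hat y=y+v .
\end{equation}
Write $\nu=(w,v)$ and $|\nu|^2=\|w\|^2+|v|^2$. For $0<\eta\le1$ define
\[
S_\eta(\xi,u,d,\nu)=|C\xi|^2-\gamma^2|d|^2+\eta(\|\xi\|_1^2+|u|^2+|d|^2)-\eta^{-1}|\nu|^2,\qquad
e=\|\xi\|_1^2+|u|^2+|d|^2+|\nu|^2 .
\]
The function $S_\eta$ is nondecreasing in $\eta$, and
\begin{equation}\label{slack}
S_{\eta/2}+\tfrac\eta2e\le S_\eta .
\end{equation}

A \emph{causal controller} is any map from locally bounded measurable signals $\hat y$ to measurable signals $u$ such that $u|_{[0,t]}$ depends only on $\hat y|_{[0,t]}$. Neither continuity nor time invariance is assumed. The design objective is given by a \emph{specification} $(R,r,D_1,\gamma)$ with $0<r\le R$ and $\gamma>0$.

\begin{definition}\label{D1}
Let $0<\eta\le\min\{1,\gamma^2\}$. A causal controller \emph{has margin $\eta$} if its output always satisfies $|u|\le1/\eta$ and the following holds. Every closed-loop solution of \eqref{plant} on any interval $[0,T]$, with $\|\xi_0\|_1\le R$, $|d|\le D_1$ and $|\nu|\le\eta$, satisfies
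\[
\|\xi(T)\|_1\le1/\eta,\qquad \|\xi(T)\|_1\le r-\eta\ \text{ if }T\ge1/\eta,\qquad \int_0^TS_\eta\,dt\le\|\xi_0\|_1^2/\eta .
\]
\end{definition}

\begin{remark}
A positive margin means uniform boundedness, an ultimate bound below $r$, an attenuation level below $\gamma$, and finite gains from $d$ and small errors $\nu$ to $(\xi,u)$. The tolerated errors may be arbitrarily small and their gains arbitrarily large. Some such tolerance is a natural requirement when $f$ is known only approximately.
\end{remark}

\subsection{Fast and Slow Separation of PDE System}
Let $1\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$, with orthonormal eigenfunctions $\phi_j$. Let $P$ be the orthogonal projection onto $\mathscr H_s=\operatorname{span}\{\phi_1,\dots,\phi_m\}\cong\mathbb R^m$, and put $\xi_f=(I-P)\xi$. For a given $\eta$, fix
\[
L\ge\max\{65/\eta,\ D_1,\ \|B_1\|,\ \|B_2\|,\ \|C\|,\ L_f\},
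\]
where $L_f$ is a Lipschitz constant of $f$ on the set of values taken by functions with $\|\xi\|_1\le65/\eta$. On this ball, $g=f(\xi)+B_2u+B_1d+w$ satisfies $\|g\|\le2L\sqrt e$. Applying \eqref{energy} to $\xi_f$ gives
\begin{equation}\label{fast}
\tfrac{d}{dt}\|\xi_f\|_1^2+\lambda_{m+1}\|\xi_f\|_1^2\le4L^2e .
\end{equation}

\subsection{NN Approximation of the Slow System}
We use a three-layer network $F(x)=\boldsymbol W\mu(\boldsymbol Vx+\boldsymbol b)$ on $\mathscr H_s$, with activation $\mu(s)=\max\{s,0\}$. The \emph{slow model} with step $\tau$ is
\begin{equation}\label{model}
x_{k+1}=x_k+\tau\big(-Ax_k+F(x_k)+PB_2u_k+PB_1d_k+w_k\big),\qquad \hat y_k=Cx_k+v_k,
\end{equation}
where $x_k,w_k\in\mathscr H_s$. It \emph{has accuracy $\theta$} if
\begin{equation}\label{acc}
\lambda_{m+1}^{-1/2}\le\theta,\qquad \tau\lambda_m^{3/2}\le\theta,\qquad \|Pf(x)-F(x)\|\le\theta\|x\|\quad(x\in\mathscr H_s,\ \|x\|_1\le65/\eta).
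\end{equation}

\begin{lemma}\label{L3}
Under Assumption \ref{A2}, models of every accuracy $\theta>0$ exist.
\end{lemma}
\begin{IEEEproof}
Choose $m$ and then $\tau$. Let $0<\delta<1$. Interpolate $f$ linearly on the relevant bounded interval, using consecutive nodes $-\delta',0,\delta'$ and a fine mesh outside them. If $\delta'$ and then the mesh are small, the interpolant satisfies $|f(s)-\hat f(s)|\le\delta|s|$. Next, let $\Pi x$ be the step function obtained by sampling $x$ on a partition of $\Omega$. For a fine partition, $\|x-\Pi x\|\le\delta\|x\|$ on the finite-dimensional space $\mathscr H_s$. The map $F(x)=P\hat f(\Pi x)$ is a network of the stated form, and its error is at most $(L+2)\delta\|x\|$.
\end{IEEEproof}

\section{Switching Event-Triggered Control Design}
\subsection{Design of the Controller for the Slow Model}
A \emph{record} of length $n$ is a sequence $H=((\hat y_k,u_k))_{0\le k<n}$. An \emph{$\eta$-trajectory} of $H$ is a solution $x_0,\dots,x_n$ of \eqref{model} with these $\hat y_k,u_k$, together with its $d_k$ and $\nu_k=(w_k,v_k)$, such that $\|x_0\|_1\le R$, $|d_k|\le D_1$ and $|\nu_k|\le\eta$. We write $S_\eta(k)$ and $e_k$ for $S_\eta$ and $e$ evaluated at $(x_k,u_k,d_k,\nu_k)$. The record is \emph{$\eta$-safe} if all its $\eta$-trajectories satisfy
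\begin{gather}
\|x_n\|_1\le1/\eta,\qquad \|x_n\|_1\le r-\eta\ \text{ if }n\tau\ge1/\eta,\label{s1}\\
\tau\sum_{k<n}S_\eta(k)\le\|x_0\|_1^2/\eta .\label{s2}
\end{gather}
Safety is preserved when $\eta$ is decreased. The design condition with horizon $N$ is
\begin{equation}\label{test}
\forall\hat y_0\,\exists u_0\cdots\forall\hat y_{N-1}\,\exists u_{N-1}:\quad((\hat y_k,u_k))_{k<n}\text{ is $\eta$-safe for }n=0,\dots,N,
\end{equation}
where the quantifiers range over $|\hat y_k|\le L^2$ and $|u_k|\le1/\eta$. The case $n=0$ gives $R\le1/\eta$.

By Lemma \ref{L2}, \eqref{test} is equivalent to a finite Boolean combination of polynomial inequalities in the model data. If it holds, selection at each stage gives a semialgebraic policy $u=\kappa(H,\hat y)$, where $H$ is the past record. Let $\mathcal T$ be the set of records of length at most $N$ generated by $\kappa$. All of them are $\eta$-safe.

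Algorithm \ref{alg} runs $\kappa$ for all time by repeatedly replacing its stored record. Its parameters, and two finite lists of records called Z-seeds and X-seeds, are specified in the Appendix. Inputs $\hat y_k$ are saturated at norm $L^2$.

\begin{algorithm}[h]
\caption{Finite-dimensional controller.}\label{alg}
The state is a record $H\in\mathcal T$, a zoom $\rho\in\{1,q,q^2,\dots\}$ and a counter $a$. Initially $H$ is empty, $\rho=1$ and $a=0$. Every replacement of $H$ resets $a$ to $0$.

\textsc{Step 1} (Rescale). Suppose that $\rho<1$ or $\|H\|=0$, and that $\sigma|\hat y_k|>\rho\|H\|$. Then replace $H$ by the zero record of the same length if this length is less than $2W$, and by $0^W$ otherwise. Also set $\rho$ to the smallest of $1,q,q^2,\dots$ with $|\hat y_k|\le\rho s''$, or to $1$ if there is none.

\textsc{Step 2} (Control). Output $u_k=\rho\,\kappa(H,\hat y_k/\rho)$, append $(\hat y_k,u_k)/\rho$ to $H$, and increase $a$ by one.

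\textsc{Step 3} (Replace). Apply the first rule whose condition holds, if any.

\quad(Q) If $a\ge2W$ and the last $W$ entries of $H$ have joint norm at most $\sigma\min\{\|H\|,s_0\}$, set $H=0^W$ and $\rho=1$.

\quad(Z) If $\rho<1$ and $\|H\|\ge s$, replace $H$ by its Z-seed and $\rho$ by $\rho/q$.

\quad(X) If $\|H\|\ge\Theta$, replace $H$ by its X-seed.
\end{algorithm}

Rule (Q) restarts the policy after a quiet window. Rule (X) shortens a record once it has enough energy to pay for the change. Rule (Z) handles signals that grow for a long time from an arbitrarily small size.

\begin{theorem}\label{T1}
Let $F(0)=0$ and $\zeta=\eta/16$. There is an integer $N$, computable from the model, the specification, $\eta$ and $L$, with the following property. If \eqref{test} holds, then Algorithm \ref{alg} is well defined and stores at most $N$ entries. Every input--output record that it produces, of any length $n$, is $\zeta$-safe. Moreover, its $\zeta$-trajectories satisfy
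\begin{equation}\label{fade}
\sum_{l\le k<n}S_\zeta(k)\le(\gamma^2+\zeta^{-1})\sum_{l-4N\le k<l}e_k\qquad(4N\le l<n).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Stability and $H_\infty$ Performance of the PDE System}
The algorithm is connected to \eqref{plant} by averaging and a zero-order hold:
\begin{equation}\label{ctrl}
\hat y_k=\av_k\hat y,\qquad u(t)=u_{k-1}\ \text{ on }I_k,\qquad u_{-1}=0 .
\end{equation}

\begin{theorem}\label{T2}
Suppose that the model has accuracy $\theta\le L^{-6}$ and that \eqref{test} holds with the horizon of Theorem \ref{T1}. Then the controller \eqref{ctrl} has margin $\eta_*=\eta/64$.
\end{theorem}
\begin{IEEEproof}
Note that $L\ge65$ and $\eta_*=\zeta/4\ge1/L$. Let $\|\xi_0\|_1\le R$ and $|\nu|\le\eta_*$, and consider an initial time interval on which $\|\xi\|_1\le65/\eta$. There $e\le4L^2$. Put
\[
x_k=P\xi(k\tau)+\tau PB_2u_{k-1},\qquad d_k=\av_kd,\qquad E_k=(\av_ke)^{1/2}.
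\]
Integrating \eqref{plant} over $I_k$ gives \eqref{model} with
\[
w_k=\av_k\big[Pw-A(P\xi-x_k)+Pf(\xi)-F(x_k)\big],\qquad v_k=\av_k\big[v+C(\xi-x_k)\big].
\]
Since $\|P\dot\xi\|\le3L\sqrt{\lambda_me}$ and $\|\xi_f\|\le\theta\|\xi\|_1$, we have on $I_k$
\begin{equation}\label{dev}
\|A(P\xi-x_k)\|\le4L\theta E_k,\qquad(\av_k\|\xi-x_k\|^2)^{1/2}\le5L\theta E_k,\qquad\|x_k\|\le2E_k .
\end{equation}

Suppose that $x_0,\dots,x_k$ is a $\zeta$-trajectory. Theorem \ref{T1} gives $\|x_k\|_1\le1/\zeta$, so \eqref{acc} applies at $x_k$. With \eqref{dev} it yields
\begin{equation}\label{nuk}
|\nu_k|\le(\av_k|\nu|^2)^{1/2}+8L^2\theta E_k\le\zeta/4+16L^3\theta\le\zeta .
\end{equation}
By induction, all completed periods form a $\zeta$-trajectory. The first bound in \eqref{dev} also holds on an incomplete period, with $2L$ in place of $E_k$. Together with \eqref{fast}, it gives
\[
\|\xi(t)\|_1\le\|x_k\|_1+R\exp(-t/2\theta^2)+12L^2\theta,\qquad t\in I_k .
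\]
The right side is at most $18/\eta$. Hence the level $65/\eta$ is never reached, and the solution is global. For $t\ge1/\eta_*$ the right side is at most $r-\zeta+13L^2\theta\le r-\eta_*$.

It remains to prove the integral inequality. By \eqref{dev}, \eqref{nuk} and Jensen's inequality,
\[
\begin{aligned}
\av_k|y|^2&\le|Cx_k|^2+10L^3\theta E_k^2,&\av_k\|P\xi\|_1^2&\le2\|x_k\|_1^2+32L^2\theta^2E_k^2,\\
|\nu_k|^2&\le2\av_k|\nu|^2+128L^4\theta^2E_k^2,&|d_k|^2&\le\av_k|d|^2 .
\end{aligned}
\]
Since $\zeta\le\gamma^2$, these imply
\[
\av_kS_{\zeta/2}\le S_\zeta(x_k,u_{k-1},d_k,\nu_k)+\av_k\|\xi_f\|_1^2+11L^3\theta E_k^2 .
\]
Sum over $k$ and bound the integral of $\|\xi_f\|_1^2$ by \eqref{fast}. The total coefficient of $\int e$ is at most $12L^3\theta\le\zeta/4$, so \eqref{slack} gives
\begin{equation}\label{link}
\int_{l\tau}^{n\tau}S_{\eta_*}dt\le\tau\sum_{l\le k<n}S_\zeta(k)+\tau|u_{l-1}|^2+\|\xi(l\tau)\|_1^2 .
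\end{equation}
For $l=0$, Theorem \ref{T1} bounds the right side by $\|\xi_0\|_1^2/\eta_*$. If $T$ is not a grid point, extend $d$ and $\nu$ by zero up to the next one. The added integrand is nonnegative, so the bound holds for $T$ as well.
\end{IEEEproof}

We now place the mechanism \eqref{trig} between the sensor and the controller, so that $\hat y(t)=y(t_j)$ on $[t_j,t_{j+1})$. Put $\bar\epsilon=\epsilon\lambda_{\max}(\Lambda)/\lambda_{\min}(\Lambda)$.

\begin{theorem}\label{T3}
Under the hypotheses of Theorem \ref{T2}, let $0<h\le L^{-7}$ and $\bar\epsilon\le L^{-7}$. For $\|\xi_0\|_1\le R$, the loop \eqref{trig}, \eqref{pde}, \eqref{ctrl} has a unique global solution, and:
\begin{enumerate}
\item $\|\xi(t)\|_1\le64/\eta$ for all $t$, and $\|\xi(t)\|_1<r$ for $t\ge64/\eta$;
\item $\int_0^T|y|^2dt\le\gamma^2\int_0^T|d|^2dt+(65/\eta)\|\xi_0\|_1^2$ for all $T$;
\item if $d\equiv0$, then $\|\xi(t)\|_1\le c\exp(-\alpha t)\|\xi_0\|_1$, with $c,\alpha>0$ independent of $\xi_0$.
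\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Solutions are constructed period by period, and there are finitely many events in bounded time. The loop is \eqref{plant} with $w=0$ and $v=y(t_j)-y(t)$. Put $e^\circ=\|\xi\|_1^2+|u|^2+|d|^2$ and $t^-=\max\{t-h,0\}$. Using the Cauchy--Schwarz inequality during the waiting time and \eqref{trig} after it, we get
\begin{equation}\label{vb}
|v(t)|^2\le L^2h\int_{t^-}^t\|\dot\xi\|^2+\bar\epsilon L^2\|\xi(t)\|^2 .
\end{equation}
While $\|\xi\|_1\le65/\eta$, we have $\|g\|^2\le4L^2e^\circ\le16L^4$. Then \eqref{energy} and \eqref{vb} give $|v|^2\le2L^4h+\bar\epsilon L^4\le L^{-2}\le\eta_*^2$. Theorem \ref{T2} therefore keeps $\|\xi\|_1\le64/\eta$. This proves global existence and 1).

Integrating \eqref{vb} and using \eqref{energy} again,
\begin{equation}\label{vi}
\eta_*^{-1}\int_t^T|v|^2\le\|\xi(t^-)\|_1^2+(4L^5h^2+L^3\bar\epsilon)\int_{t^-}^Te^\circ\le\|\xi(t^-)\|_1^2+\frac{\eta_*}2\int_{t^-}^Te^\circ .
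\end{equation}
With $t=0$, Theorem \ref{T2} gives $\int_0^T(|y|^2-\gamma^2|d|^2+\eta_*e^\circ/2)\le(65/\eta)\|\xi_0\|_1^2$. This proves 2).

Let $d\equiv0$ and $U(t)=\int_t^\infty e^\circ$. We have just shown that $U(0)\le c\|\xi_0\|_1^2$. By \eqref{energy}, $\|\xi(t)\|_1^2\le c\int_{t-1}^te^\circ$ for $t\ge1$. By \eqref{dev} and \eqref{nuk}, $e_k\le c(E_k^2+E_{k+1}^2)$. Fix a multiple $T_1\ge4N\tau+2$ of $\tau$. Insert \eqref{fade} and \eqref{vi} into \eqref{link}, and let $n\to\infty$. For every grid point $t\ge T_1$ this gives
\[
U(t+T_1)\le U(t)\le c\int_{t-T_1}^{t+T_1}e^\circ=c\,[U(t-T_1)-U(t+T_1)].
\]
Thus $U(t+T_1)\le\frac{c}{1+c}U(t-T_1)$, and $U$ decays exponentially. Now 3) follows from $\|\xi(t)\|_1^2\le cU(t-1)$ for $t\ge1$, and from \eqref{energy} for $t\le1$.
\end{IEEEproof}

\subsection{Necessity and the Optimal Attenuation Level}
\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0<r\le R$ and $\gamma>0$. For the specification $(R,r,D_1,\gamma)$ the following are equivalent.
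\begin{enumerate}
\item[(a)] Some causal controller has a positive margin.
\item[(b)] For some $0<\eta\le\min\{1,\gamma^2\}$ and some slow model of accuracy $\theta\le L^{-6}$, condition \eqref{test} holds with the horizon of Theorem \ref{T1}.
\item[(c)] Some finite-dimensional controller given by Algorithm \ref{alg} and \eqref{ctrl} has a positive margin. Under \eqref{trig} with small $h,\epsilon>0$, it has properties 1)--3) of Theorem \ref{T3} for some $\eta>0$.
\end{enumerate}
If (a) holds with margin $\eta_0$, then \eqref{test} holds with $\eta=\eta_0/2$ for every sufficiently accurate model and every horizon.
\end{theorem}
\begin{IEEEproof}
Theorems \ref{T2} and \ref{T3} give (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is immediate. By Lemma \ref{L3} it remains to prove the last statement. In this proof $c$ is independent of the model. The number $\vartheta=\theta+\|(I-P)B_1\|+\|(I-P)B_2\|$ tends to zero with $\theta$.

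Given $\hat y_0,\hat y_1,\dots$, feed the controller of (a) with the signal equal to $\hat y_k$ on $I_k$. Let $u(t)$ be its output, and set $u_k=\av_ku$. By causality $u_k$ depends only on $\hat y_0,\dots,\hat y_k$. We show that the resulting records are $\eta$-safe.

Take an $\eta$-trajectory of such a record. On $I_k$ define $d(t)=d_k$ and
\[
\xi(t)=x_k+\int_{k\tau}^t\big(-Ax_k+F(x_k)+PB_2u+PB_1d_k+w_k\big).
\]
Then $\xi((k+1)\tau)=x_{k+1}$. Moreover, $\xi$ is a closed-loop solution of \eqref{plant} for the controller of (a), with
\[
\begin{aligned}
v&=v_k+C(x_k-\xi),\\
w&=w_k+A(\xi-x_k)+[F(x_k)-Pf(x_k)]+[f(x_k)-f(\xi)]-(I-P)[f(x_k)+B_2u+B_1d_k].
\end{aligned}
\]
Put $\tilde e(t)=\|x_k\|_1^2+|u(t)|^2+|d_k|^2+|\nu_k|^2$, and suppose that $\|x_k\|_1\le1/\eta_0$. By \eqref{acc},
\[
\|A(\xi-x_k)\|\le c\theta(\av_k\tilde e)^{1/2},\qquad\|(I-P)f(x_k)\|\le\theta\|f(x_k)\|_1\le c\theta\|x_k\|_1 .
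\]
Since $\tilde e\le c$, for small $\theta$ we have $\|\xi\|_1\le65/\eta$ on $I_k$, and hence
\begin{equation}\label{conv}
|\nu-\nu_k|^2+\|\xi-x_k\|_1^2\le c\vartheta^2(\tilde e+\av_k\tilde e).
\end{equation}
For small $\vartheta$ this gives $|\nu|\le\eta_0$ on $I_k$. By induction on $k$, Definition \ref{D1} gives $\|x_{k+1}\|_1\le1/\eta_0$ and then \eqref{s1}. Finally, \eqref{conv}, \eqref{slack} and Jensen's inequality give, for small $\vartheta$,
\[
\av_kS_{\eta_0}(\xi,u,d,\nu)\ge\av_kS_{\eta_0}(x_k,u,d_k,\nu_k)-c\vartheta\av_k\tilde e\ge S_\eta(k).
\]
Summing over $k$ proves \eqref{s2}.
\end{IEEEproof}

\begin{corollary}
Under the hypotheses of Theorem \ref{T4}, fix $R,r,D_1$. Let $\gamma^*$ be the infimum of the levels at which some causal controller has a positive margin. Then $\gamma^*$ is also the infimum of the levels at which (b) holds. Every $\gamma>\gamma^*$ is achieved by a finite-dimensional switching event-triggered controller.
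\end{corollary}

\begin{remark}
The design uses $f$ only through $F$ and $L$. One controller therefore serves all nonlinearities that satisfy \eqref{acc} and $L_f\le L$. Only the sensor link is event-triggered, and the input is updated by the controller's own clock. The constants have not been optimized, and $N$ is far too large for \eqref{test} to be solved by quantifier elimination in practice.
\end{remark}

\section{Example}
Consider the catalytic rod of \cite[Example 1]{Sun}. We keep one of its two actuators, rescaled, and replace its sensor by the first mode $\phi_1=\sqrt{2/\pi}\sin p$:
\begin{equation}\label{rod}
\xi_t=\xi_{pp}+1.65\xi+1.5\xi^2+\phi_1u+b_1d,\qquad\xi(0,t)=\xi(\pi,t)=0,\qquad y=\langle\phi_1,\xi\rangle .
\end{equation}
Here $\|\xi\|_1=\|\xi_p\|$. Once the state can reach the value $1.6$, any valid sector or Lipschitz bound also covers $f(s)=4s$. For that function, $\sin2p$ is an uncontrollable mode that does not decay. So no test based only on such a bound can prove convergence on large balls.

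\begin{proposition}\label{P1}
(i) There is $R_0$ such that no law $u=-Ky(t_j)$, with any gain and any sampling instants, makes all solutions of \eqref{rod} with $\|\xi_0\|_1\le R_0$ and $d\equiv0$ tend to zero.

(ii) For all $R\ge r>0$ and $\gamma>0$ there is $D_1>0$ for which (a)--(c) of Theorem \ref{T4} hold.
\end{proposition}
\begin{IEEEproof}
(i) If $K\le0.65$ and $y(t_j)>0$, then $\dot y\ge0.65(y-y(t_j))$. So $y(0)>0$ implies $y(t)\ge y(0)$ for all $t$.

Let $K>0.65$ and $\varkappa=\min\{K-0.65,1/2\}$. The form $\mathcal E_K(\xi)=\|\xi\|_1^2-1.65\|\xi\|^2+Ky^2$ satisfies $\mathcal E_K\ge\varkappa\|\xi\|_1^2$. By compact embedding it attains its minimum $\mu_K>0$ on $\{\int\xi^3=1\}$ at some $\psi$. Testing with multiples of $\sin p$ and $\sin3p$ shows that $\mu_K\le c\varkappa$, with $c$ independent of $K$. By the Lagrange equation, $\mu_K\psi/1.5$ is a nonzero closed-loop equilibrium. Its squared norm is at most $\mu_K^3/\varkappa\le c^3$, and sampling does not affect equilibria.

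(ii) We construct a controller satisfying (a). Fix $K\ge3+2\|b_1\|^2/\gamma^2$.

\emph{Near the origin.} Under $u=-K\hat y$ the linearization is exponentially stable in $\mathscr V$. Let $\Upsilon=y^2+\alpha_0\|\xi\|^2$ with $\alpha_0>0$ small. Young's inequality and $\mathcal E_K\ge\|\xi\|_1^2/2$ give
\[
\dot\Upsilon\le-y^2+\tfrac12\gamma^2|d|^2-\tfrac14\alpha_0\|\xi\|_1^2+c|\nu|^2
\]
on a small ball of $\mathscr V$, on which the cubic terms are absorbed. For small $\eta$ we thus have $S_\eta\le-\dot\Upsilon$ there.

\emph{A basin of the static law.} Let $d=\nu=0$ and $\mathcal E=\|\xi\|_1^2+3y^2\ge4\|\xi\|^2$. From $\|\xi\|_\infty^2\le\|\xi\|\|\xi\|_1$ we get $\int|\xi|^3\le\|\xi\|\mathcal E/\sqrt8$. For $\|\xi\|\le1$ it follows that
\[
\tfrac12\tfrac d{dt}\|\xi\|^2\le-(1-1.65/4-1.5/\sqrt8)\,\mathcal E\le-0.05\,\mathcal E .
\]
Together with \eqref{energy}, this shows that $\|\xi\|_1\to0$, uniformly on $\mathscr V$-bounded subsets of $\{\|\xi\|\le1\}$.

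\emph{Reaching the basin.} Choose $T_0$ such that solutions with $\|\xi_0\|_1\le R$ and $|u|,|d|,|\nu|\le1$ satisfy $\|\xi\|_1\le R+1$ on $[0,2T_0]$. From time $T_0$, with $d=\nu=0$, apply the following three inputs in turn.

First let $u=0$ until $2T_0$. Comparison with the heat equation gives $|\xi(2T_0)|\le M\phi_1$, where $M$ depends only on $R$ and $T_0$. Next let $u=-1.65M-1.5M^2$ for one time unit. Then $M(1+2T_0-t)\phi_1$ is a supersolution, so $\xi\le0$ at the end. Finally let $u=0$. The state stays nonpositive, and $\frac d{dt}\|\xi\|\le0.65\|\xi\|-1.5\pi^{-1/2}\|\xi\|^2$. Hence $\|\xi\|\le1$ after a fixed time. Because $f$ is bounded below, $\xi$ is uniformly bounded during this maneuver, and so is $\|\xi\|_1$ by \eqref{energy}.

\emph{The controller.} On $[0,T_0]$ apply $-K\hat y$, saturated at $1$. If $|\hat y|\le\delta$ a.e. on $[0,T_0]$, where $\delta\le1/K$, continue with $-K\hat y$. Otherwise perform the maneuver and then use $-K\hat y$. In the first case, for $D_1,\eta\le\delta$, integrating the equation for $y$ gives $\int_0^{T_0}\langle\phi_1,\xi^2\rangle\le c\delta$. The integrand has a positive minimum on the $\mathscr H$-compact set $\{\|\xi\|_1\le R+1,\ \|\xi\|\ge1\}$. So, for small $\delta$, we have $\|\xi\|\le1$ at some time in $[0,T_0]$.

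Fix such a $\delta$. By local stability there is $r_0>0$ such that, for small $D_1$ and $\eta$, the static law keeps solutions starting in $\{\|\xi\|_1\le r_0\}$ inside the small ball above and below $\min\{r,\delta\}/2$. In both cases, continuous dependence shows that solutions reach this set under the static law within a fixed time, if $D_1$ and $\eta$ are small. If $\|\xi_0\|_1\le r_0$, the static law acts throughout, and $\int S_\eta\le\Upsilon(0)$. Otherwise the transient adds at most a constant independent of $\eta$, so $\int S_\eta\le r_0^2/\eta$ for small $\eta$. Saturating $u$ above the values it takes on these solutions gives (a).
\end{IEEEproof}

\section{Conclusion}
A finite-horizon condition on a Galerkin/NN model has been shown to give ultimate boundedness, $H_\infty$ performance and disturbance-free exponential decay for a nonlinear parabolic PDE system under switching event-triggered output feedback. No spectral gap is needed. For specifications with $r\le R$ and nonlinearities with one-sided derivatives at zero, the condition holds exactly when some causal controller has a positive margin. Controllers of moderate order, efficient relaxations of \eqref{test}, and the case $r>R$ are left for future work.

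\appendices
\section{Proof of Theorem \ref{T1}}
Put $\eta_1=\eta/4$, so that $\zeta=\eta_1/4$. Here $c$ denotes computable constants that depend only on $L,\gamma,\tau$. Since $F$ is piecewise affine and $F(0)=0$, there is $\varrho>0$ with $F(\rho x)=\rho F(x)$ for $\|x\|\le\varrho$ and $0\le\rho\le1$. Set
\[
s_*=\min\{\eta,D_1,R,\varrho\},\qquad s_0=s_*/L^3 .
\]

\subsection{Three Facts about Records}
\emph{(F1) Changing the record.} Suppose that the entries $\chi_k=(\hat y_k,u_k)$ of a record are changed to $\chi_k'$. The same $x_k,d_k$ solve \eqref{model} with $\nu_k'=\nu_k+(PB_2(u_k-u_k'),\hat y_k'-\hat y_k)$, and $|\nu'_k-\nu_k|\le L|\chi_k-\chi'_k|$. Let $S'$ denote $S$ evaluated on the new data. For $0<\eta'\le1$, the inequality $|a+b|^2\le2|a|^2+2|b|^2$ and \eqref{slack} give
\begin{equation}\label{pert}
S_{\eta'/4}(k)+\tfrac{\eta'}4e_k\le S_{\eta'/2}(k)\le S'_{\eta'}(k)+\tfrac{3L^2}{\eta'}|\chi_k-\chi_k'|^2 .
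\end{equation}
Also $|\chi_k|^2\le2L^2e_k$.

\emph{(F2) If $H\in\mathcal T$ has length less than $N$ and $\|(H,\hat y)\|\le s_0$, then $|\kappa(H,\hat y)|\le(L/\eta)\|(H,\hat y)\|$.} To see this, keep the state at zero along $H$ by taking $d_k=0$ and $\nu_k=(-PB_2u_k,\hat y_k)$. At the next step take $d=0$ and $\nu=(0,\hat y)$. This is an $\eta$-trajectory of the extended record, and \eqref{s2} gives the claim. In particular $0^n\in\mathcal T$ for $n\le N$.

\emph{(F3) If $H\in\mathcal T$, $\|H\|\le s_0$ and $0<\rho<1$, then $\rho H$ is $\eta_1$-safe.} By (F1), an $\eta_1$-trajectory of $\rho H$ gives an $\eta$-trajectory of the zero record. This proves \eqref{s1}. If $\sum e_k\le\rho^2s_*^2$, dividing the trajectory by $\rho$ gives an $\eta$-trajectory of $H$, and \eqref{s2} follows by homogeneity. Otherwise $(3L^2/\eta)\|\rho H\|^2\le(\eta/4)\sum e_k$, and \eqref{s2} follows from \eqref{pert} and the safety of the zero record.

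\subsection{Choice of the Parameters}
Take $0<\sigma\le1/40$ and an even integer $W\ge1/(\eta_1\tau)$ such that
\begin{equation}\label{small}
c_*(\sigma^2+1/W)\le\zeta,
\end{equation}
where $c_*=c_*(L,\gamma,\tau)$ is the constant in \eqref{total} below. Take a multiple $\ell$ of $W$ with $(1-\sigma^2)^{\ell/W}\le\sigma^2$, and put $\Gamma=2L^2/\sigma$. We attach two kinds of labels to records of $\mathcal T$, using partitions into semialgebraic cells.

\emph{Z-labels.} Partition the set of sequences of length $\ell$ and norm at most $\Gamma$ into $J_0$ cells of diameter at most $\sigma$. The \emph{scales} are the numbers $s_0\Gamma^{-1-j(\ell+2W+1)}$ for $0\le j\le2^{J_0}$. Let $\underline s$ be the smallest. Call $H$ \emph{concentrated} if its length is at least $\ell+W$ and the entries before its last $\ell$ have joint norm at most $\sigma\|H\|$. If $H$ is concentrated and $\hat s\le\|H\|\le\Gamma\hat s$ for a scale $\hat s$, divide its last $\ell$ entries by $\hat s$. Its Z-label is the pair formed by $\hat s$ and the cell containing the result.

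\emph{X-labels.} Partition $\{x\in\mathscr H_s:\|x\|_1\le1/\eta\}$ into finitely many cells of $\mathscr H$-diameter at most $\frac\eta2(\tau^{-1}+\lambda_m+\operatorname{Lip}F+L)^{-1}$. Moving $x_k$ within its cell, with $x_{k+1},u_k,d_k,\hat y_k$ fixed, then changes $\nu_k$ by at most $\eta/2$. If $H$ has length at least $W$ and $\|H\|\ge1$, its X-label is the set of cells containing the final state of some $\eta$-trajectory of $H$.

Let $J$ be the number of possible labels. Let $\bar S\ge1$ bound $|S_\eta|$ for $\|x\|_1,|u|,|d|\le L$ and $|\nu|\le1$. Define
\[
\beta(n)=\frac{R^2}{\eta\tau}+(n+2)\bar S,\qquad\Theta(n)^2=2L^4n+\frac{\beta(n)}{\sigma^2},\qquad
\Psi(n)=n+W\Big\lceil2+\frac{\Theta(n)^2\Gamma^{2n}}{\sigma^2\underline s^4}\Big\rceil .
\]
The horizon $N$ is the $(J+1)$st iterate of $\Psi$ at $2W$. It does not depend on $\kappa$.

The set of labels carried by records of length at most $n$ is nondecreasing in $n$. Hence some iterate $n_0\ge2W$, with $\Psi(n_0)\le N$, has the same label set as $\Psi(n_0)$. Among the $2^{J_0}+1$ scales, two scales $s>s'$ occur in this set with the same collection of cells. Put
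\[
q=s'/s\le\Gamma^{-(\ell+2W+1)},\qquad s''=s'\Gamma^{-n_0},\qquad\beta=\beta(n_0),\qquad\Theta=\Theta(n_0).
\]
For each label in the set, fix one record of $\mathcal T$ of length at most $n_0$ that carries it. The \emph{X-seed} of $H$ is the fixed record with the same X-label. If $H$ has a Z-label at scale $s$, its \emph{Z-seed} $Z$ is the fixed record with the same cell at scale $s'$.

Sequences of different lengths are compared by aligning their last entries and padding with zeros on the left. The last $\ell$ entries of $H$ and $Z/q$ differ by at most $\sigma s\le\sigma\|H\|$. Both records are concentrated, so $\|Z\|/q\le2\|H\|$ and
\begin{equation}\label{zoom}
\|H-Z/q\|\le4\sigma\|H\| .
\end{equation}

\subsection{The Algorithm Is Well Defined}
We argue by induction on the steps. The stored record always belongs to $\mathcal T$. After a replacement its length is at most $n_0$. When it is nonzero, its norm is at least $qs''\ge\underline s^2\Gamma^{-n_0}$.

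A zero record is replaced within $2W$ steps. For a nonzero record, each failure of (Q) at $a=2W,3W,\dots$ shows that the last $W$ steps added at least $(\sigma qs'')^2$ to $\|H\|^2$. A replacement occurs at the latest when $\|H\|\ge\Theta$. So the length never exceeds $\Psi(n_0)\le N$. Each entry has squared norm at most $2L^4$. Hence, when (X) applies, $H$ has length at least $W$, and its X-seed exists.

Suppose that $\rho<1$ in Step 2. If Step 1 has just acted, (F2) bounds the new norm by $\Gamma s''$. Otherwise $\|H\|<s$ and $|\hat y_k|/\rho\le\|H\|/\sigma$, so by (F2) the norm grows by a factor of at most $\Gamma$. In both cases the new norm is at most $\Gamma s\le s_0$. Z-seeds have norm at most $\Gamma s'<s$. Therefore, whenever (Z) applies,
\begin{equation}\label{age}
a\ge\ell+2W,\quad\text{and at least $n_0+W$ entries have been appended since Step 1 last acted.}
\end{equation}
Rule (Q) failed at the end of each of the last $\ell/W$ blocks of $W$ entries. Removing these blocks one at a time multiplies $\|H\|^2$ by at most $1-\sigma^2$ each time. So $H$ is concentrated, and its Z-seed exists.

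\subsection{The Stored Record Follows the Actual Record}
Let $\chi_k=(\hat y_k,u_k)$ be the actual record, and fix a $\zeta$-trajectory of it. The \emph{memory at time $n$} is $(H,\rho)$ just after Step 2 for $k=n-1$. Put $G=\rho H$, and give its last entry the index $n-1$. The indices of $G$ form its \emph{span}. By (F3) if $\rho<1$, and directly if $\rho=1$, the record $G$ is $\eta_1$-safe.

Call the memory \emph{regular} if (X) has not acted since the last use of (Q), or since the start if (Q) has not been used. The last $W$ indices before a use of (Q) form a \emph{quiet window}. Let $\hat\chi$ be $\chi$ with the entries in all earlier quiet windows set to zero. Let $o$ be the first index of the zero record most recently inserted by Step 1 or (Q), with $o=0$ initially. A regular memory has the following two properties.
\begin{enumerate}
\item[(I1)] The span lies in $[o,n)$, and $\|\hat\chi_{[o,n)}-G\|\le\min\{10\sigma\|G\|,s_0\}$.
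\item[(I2)] Either the span starts at $0$, or it starts at an index at least $W$, has length at least $W$, and the first $W$ entries of $G$ have joint norm at most $\min\{\sigma\|G\|,s_0\}$.
\end{enumerate}
Both hold initially and after (Q), with zero error. Appending an entry leaves the error unchanged and does not decrease $\|G\|$.

If Step 1 acts, the new error is at most $(1+10\sigma)\|G\|$, where $G$ is the old record. This is at most $2\sigma|\hat y_k|$ and at most $2s\le s_0$. So (I1) holds once $\hat y_k$ is appended. The choice of the length in Step 1 preserves (I2).

If (Z) acts, the error has not changed since the previous replacement. It is therefore at most $10\sigma\rho\Gamma s'\le5\sigma\|G\|$. By \eqref{zoom}, the new error is at most $9\sigma\|G\|\le s_0$, and the new norm is at least $(1-4\sigma)\|G\|\ge0.9\|G\|$. By \eqref{age}, the new span starts at $o+W$ or later. This proves (I1), and (I2) follows because the seed is concentrated.

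\subsection{State Bounds}
We prove two claims by induction on $n$. First, $x_n$ satisfies \eqref{s1} with $\eta_1$ in place of $\eta$. Second, if $\rho=1$ at time $n$, then $x_n$ is the final state of an $\eta$-trajectory of $H$. The first claim also gives $|\hat y_n|\le L^2$, so the input saturation is inactive.

Suppose that the memory is regular. By (I2) and the induction hypothesis, the state at the start of the span has norm at most $R$. This is where $r\le R$ is used. On the span, $|\chi_k-G_k|\le2s_0$, and $\zeta+2Ls_0\le\eta_1$. By (F1), the actual states on the span form an $\eta_1$-trajectory of $G$. Both claims follow from the safety of $G$, from (I2) and from $W\tau\ge1/\eta_1$.

Otherwise, let (X) have last acted on the memory at time $i<n$. Then $\rho=1$, and $H$ is the X-seed followed by $\chi_i,\dots,\chi_{n-1}$. By the induction hypothesis and the equality of labels, the seed has an $\eta$-trajectory ending in the cell of $x_i$. Continue it with $x_{i+1},\dots,x_n$. The error at the junction is at most $\zeta+\eta/2\le\eta$, so this is an $\eta$-trajectory of $H$. As $H$ has length at least $W$, both claims follow. Moreover, apply \eqref{s2} to this trajectory, and bound by $\bar S$ each term on the seed and the two versions of the junction term. For the actual trajectory we obtain
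\begin{equation}\label{pieceX}
\sum_{i\le k<n}\big(S_\zeta(k)+\zeta e_k\big)\le\sum_{i\le k<n}S_\eta(k)\le\beta .
\end{equation}
In this case we call $[i,n)$ the \emph{piece} ending at $n$.

\subsection{Pieces for a Regular Memory}
Let $S'$ refer to the $\eta_1$-trajectory of $G$ found above. If the span starts at $0$, put $i=0$ and apply \eqref{s2}. If it starts at $o'\ge W$, let $j$ minimize $\|x_j\|_1$ over $o'<j\le o'+W/2$. Then $\|x_j\|_1^2\le(2/W)\sum_{\rm span}e_k$. There are two cases.

If $\|x_j\|_1>\tau\eta_1/2$, put $i=o'$. Then \eqref{s2} gives $\sum_{i\le k<n}S'_{\eta_1}(k)\le R^2/(\eta_1\tau)\le c\|x_j\|_1^2$.

If $\|x_j\|_1\le\tau\eta_1/2$, put $i=j$. Replace the states before $j$ by zero as in (F2), and add $x_j/\tau$ to $w_{j-1}$. By (I2), the new errors are at most $Ls_0+\eta_1/2\le\eta_1$. This gives an $\eta_1$-trajectory of $G$ with zero initial state. Hence \eqref{s2} and (I2) give $\sum_{i\le k<n}S'_{\eta_1}(k)\le c\sigma^2\|G\|^2+c\|x_j\|_1^2$.

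In every case the piece ending at $n$ is $[i,n)$. By (I1),
\begin{equation}\label{Gb}
\|G\|^2\le4\sum_{\rm span}|\hat\chi_k|^2\le8L^2\sum_{\rm span}e_k .
\end{equation}
Let $\mathcal Q$ be the union of the quiet windows. Combining the bounds above with \eqref{pert}, (I1) and \eqref{Gb} gives
\begin{equation}\label{pieceR}
\sum_{i\le k<n}\big(S_\zeta(k)+\zeta e_k\big)\le c\Big(\sigma^2+\frac1W\Big)\sum_{\rm span}e_k+c\sum_{{\rm span}\cap\mathcal Q}|\chi_k|^2+\mathbf 1_{\{i=0\}}\frac{\|x_0\|_1^2}{\eta_1\tau}.
\end{equation}

\subsection{Summation}
Start at $n$, take the piece ending there, then the piece ending at its left endpoint, and so on. Stop at any resulting endpoint $i$. The pieces partition $[i,n)$, and each has length between $1$ and $N$. We sum \eqref{pieceX} and \eqref{pieceR}, and bound the three kinds of terms.

\emph{Spans.} The span of a regular piece extends it to the left by at most $W/2$ indices. A regular piece that does not start at $0$ has length at least $W/2$. So these extensions are disjoint, and each index lies in at most two of the spans used.

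\emph{The constants $\beta$.} Each use of (X) starts at most one piece of the form \eqref{pieceX}. The entries appended between the previous replacement and that use are actual entries, and they satisfy $\sum|\chi_k|^2\ge\Theta^2-2L^4n_0=\beta/\sigma^2$. These index intervals are disjoint for different uses and have length at most $N$.

\emph{Quiet windows.} On a quiet window, $\sum|\chi_k|^2\le\sigma^2\min\{\|G\|^2,s_0^2\}$, where $G$ belongs to the memory on which (Q) acts. This is at most $4\sigma^2\sum|\chi_k|^2$, where the last sum runs over those of the latest $2N$ indices that follow the previous use of (Q). For a regular memory this follows from \eqref{Gb}, because $\hat\chi$ vanishes on the part of $[o,n)$ before that use. For a nonregular memory it follows from the interval attached to the last use of (X), on which $\sum|\chi_k|^2\ge1\ge s_0^2$. These index sets are disjoint for different windows.

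All indices involved are at least $i-3N$. Since $|\chi_k|^2\le2L^2e_k$, we obtain
\begin{equation}\label{total}
\sum_{i\le k<n}\big(S_\zeta(k)+\zeta e_k\big)\le c_*\Big(\sigma^2+\frac1W\Big)\sum_{\max\{i-3N,0\}\le k<n}e_k+\mathbf 1_{\{i=0\}}\frac{\|x_0\|_1^2}{\eta_1\tau}.
\end{equation}
The constant $c_*$ depends only on $L,\gamma,\tau$, so the choice \eqref{small} is not circular.

Taking $i=0$ and using \eqref{small} proves \eqref{s2} at level $\zeta$. Together with the state bounds, this shows that the actual record is $\zeta$-safe. For \eqref{fade}, stop at the first endpoint $i\le l$, so that $i>l-N\ge3N$. Then \eqref{total} gives $\sum_{i\le k<n}S_\zeta(k)\le\zeta\sum_{i-3N\le k<i}e_k$. Finally, $-S_\zeta(k)\le(\gamma^2+\zeta^{-1})e_k$ for $i\le k<l$. Adding these inequalities proves \eqref{fade}. \hfill$\blacksquare$

\end{document}
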